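# Time-Optimal Control of Elastic Drives Between Dead Centers: Scaling Law and the Negative Cost of Flexibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** An elastic drive with constant inertia is never faster from rest to rest than the same drive made rigid. We show that this principle can fail by an unbounded factor when the inertia depends on the configuration. In our model a torque-limited motor turns a one-degree-of-freedom mechanism through an undamped shaft, without gravity or friction. For a stroke with no dead center in its interior, we determine the ratio $R$ of the elastic to the rigid minimum time up to constant factors, uniformly in the normalized load $m\ge1$ and stiffness $k>0$:
$$R\asymp \nu^{-1/2}+\nu^{-j/(3j+2)}+m^{-1/4},\qquad \nu=\sqrt{km}.$$
Here $j$ is the smaller of the finite orders to which the transmission ratio vanishes at the two ends. The gain is therefore unbounded exactly when both ends are dead centers. The full stroke of a slider-crank takes time of order $m^{1/2}$ with a rigid shaft, $m^{2/5}$ at any fixed stiffness, and $m^{1/4}$ for all $k\ge m^{3/2}$. In particular, for heavy loads its minimum time does not tend to the rigid one as $k\to\infty$. For large $m$ and $\nu\ge1$, the slider-crank law also governs the radial stroke of a two-link arm with an elastic elbow.

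## 1 Introduction

The rigid body is the yardstick in time-optimal control of flexible systems. If a spring joins a motor to a constant inertia, the center of mass is a double integrator, and no input can beat its minimum time. Flexibility is then a cost, and the only question is its size.

In many machines the inertia is not constant. Slider-cranks, cams and robot arms move their loads through a transmission ratio that varies along the stroke. The ratio often vanishes at both ends, the *dead centers*, where the motor does not feel the load.

The linear problem has a long history [1, 2]. For one mode, Keppler and De Luca [3] constructed three-switch controls and identified the motions that lose no time. Hegerfeldt [4], for a transported oscillator, and Keppler [5], for flexible structures, obtained the time-displacement law in closed form. Keppler expresses the ratio $R$ of flexible to rigid time through a cycle count $\nu$. He proves that $R\ge1$, that $R$ grows like $\nu^{-1/2}$ as $\nu\to0$, and that $R\to1$ as $\nu\to\infty$.

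Less is known for nonlinear models such as the elastic-joint robot [6]. Fast motions along a given path can be computed numerically [7]. Elastic joints can exceed the peak speed of rigid ones [8], and a variable mechanical advantage helps jumping animals store and release elastic energy [9]. It is also classical that a fast vibration with configuration-dependent frequency exerts a force on the slow motion [10, 11], and forces of this type serve as inputs in vibrational control [12]. None of these results gives the minimum time of a maneuver that must create its vibration with a bounded torque and end exactly at rest. This leaves the question: *what is the cost of flexibility for a nonlinear mechanism, and must it be positive?*

We answer it up to constant factors for undamped, gravity-free drives with one elastic shaft, under assumptions (A1)–(A3) below. The contributions are:

1. We prove the law stated in the abstract for every load $m\ge1$ and every stiffness (Theorem 1). For $j=0$ it reproduces the orders of magnitude in [5].
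2. Between two dead centers, a shaft of any fixed stiffness beats the rigid shaft by a factor that tends to infinity with the load. For heavy loads the gain persists as $k\to\infty$ (Corollary 1).
3. We find the order of the peak shaft torque that a large gain requires (Corollary 2).
4. For heavy payloads and $\nu\ge1$, we prove the law with $j=1$ for the radial stroke of a two-link arm with a rigid shoulder and an elastic elbow (Theorem 2).

The main difficulty is that energy has to be stored at a dead center, from which the vibration itself expels the mechanism. At moderate stiffness the inertia there changes by orders of magnitude within one cycle, so averaging does not apply. We use an exact convexity identity and a shooting argument instead.

## 2 Problem Formulation

Let $\theta$ be the motor angle and $q$ the input angle of the mechanism. In units where the motor inertia and the torque bound are one,
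$$M(q)\ddot q+\tfrac12M'(q)\dot q^2=k(\theta-q),\qquad \ddot\theta+k(\theta-q)=u,\qquad |u|\le1. \tag{1}$$
The rigid counterpart is
$$(M(q)+1)\ddot q+\tfrac12M'(q)\dot q^2=u,\qquad |u|\le 1. \tag{2}$$

**Problem 1.** Find the infimum $T$ of the times in which a measurable input takes (1) from rest at $q=\theta=0$ to rest at $q=\theta=L$.

We write $T_r$ for the corresponding time of (2), and $R=T/T_r$.

The main example is $M=J+m\rho(q)^2$, where $m$ is the load and $\rho$ the transmission ratio. More generally, fix $J>0$ and $0<b<L/2$, and let $M$ depend on a parameter $m\ge1$ as follows.

- **(A1)** $M\in C^2(\mathbb R)$ and $M\ge J$.
- **(A2)** $M\asymp m$ and $|M'|\lesssim m$ on $[b,L-b]$.
- **(A3)** Each end has an *order* $n\in\mathbb N_0$. At $q=0$, order $0$ means that the bounds in (A2) also hold on $[-b,b]$. Order $n\ge1$, a *dead center*, means that $M(0)\asymp1$ and $qM'(q)\asymp mq^{2n}$ on $[-b,b]$. The order at $L$ is defined in the same way from $M(L-q)$.

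Here $x\lesssim y$ means $x\le Cy$, and $x\asymp y$ means $x\lesssim y\lesssim x$. Constants depend only on $L$, $b$, $J$, the two orders, and the constants in (A2)–(A3). They do not depend on $m$ or $k$ unless we say so.

Let $j$ be the smaller of the two orders. A gear has $j=0$, the full stroke of a slider-crank has $j=1$, and a cycloidal cam without dwell has $j=2$ (Appendix A). We also set
$$\nu=\sqrt{km}.$$
By Lemma 1 below, this is the cycle count of [5] up to a constant factor.

In Sections 3 and 4, $n$ denotes the order at $q=0$, so that $M\asymp1+mq^{2n}$ on $[-b,b]$. Results at this end transfer to the other. Indeed, (1) is reversible in time, and the reflection $(q,\theta,u)\mapsto(L-q,L-\theta,-u)$ exchanges the ends.

## 3 Phase-Space Geometry

### 3.1 Energy and Momentum Coordinates

Define the deflection $z=\theta-q$, the shaft torque $\tau=kz$, and
$$s(q)=\int_0^q\sqrt M,\qquad w=\dot s=\sqrt M\,\dot q,\qquad e=\big(w^2+\dot\theta^2+kz^2\big)^{1/2}.$$
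We call $w$ the *speed*. The total energy is $e^2/2$. From (1),
$$\dot w=\tau/\sqrt M,\qquad e\dot e=u\dot\theta. \tag{3}$$
Thus $|\dot e|\le|u|$, and $e\le t$ on a motion that starts from rest.

The role of the center of mass is played by
$$X=z+\Gamma(q),\qquad \Gamma(q)=\int_0^q(M+1),$$
which satisfies
$$\dot X=M\dot q+\dot\theta,\qquad \ddot X=u+\tfrac12M'(q)\dot q^2. \tag{4}$$
For constant $M$ this is a double integrator, which gives $R\ge1$. Near a dead center the extra term always points away from it, and vibration of $q$ makes that term large.

We also use the identity
$$\frac{d}{dt}\Big(w+\frac{\dot\theta}{\sqrt M}\Big)=\frac{u}{\sqrt M}+\dot\theta\,\frac{d}{dt}\frac1{\sqrt M}. \tag{5}$$
On a time interval where $|w|\ge1$, the angle $q$ is monotone and $M^{-1/2}\le|\dot q|$. Integrating (5) over such an interval gives
$$|\Delta w|\lesssim|\Delta q|+\max|\dot\theta|\,\big(\max M^{-1/2}+\operatorname{Var}M^{-1/2}\big), \tag{6}$$
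where $\Delta$ denotes the increment and $\operatorname{Var}$ the total variation.

For the application to arms, this section allows a *side torque* $f(t)$, with $|f|\lesssim1$, on the right of the first equation in (1) or of (2). It replaces $\tau$ by $\tau+f$ in (3), adds $f\dot q$ to $e\dot e$, and replaces $u$ by $u+f$ in (5). Hence $e\lesssim t$ and (6) remain valid.

### 3.2 Speed Limits

**Lemma 1.** *$T_r\asymp\sqrt m$. The lower bound also holds with a side torque.*

**Proof.** Until $|q|$ first reaches $b$, the kinetic energy of (2) equals the work done since the last zero of $\dot q$, which is $O(1)$. Hence $|w|\lesssim1$, while $|s(\pm b)|\asymp\sqrt m$. This gives the lower bound. Full torque, reversed at $q=L/2$, takes time
$$\int_0^L\Big(\frac{M+1}{2\min(q,L-q)}\Big)^{1/2}dq\lesssim\sqrt m.\qquad∎$$

**Lemma 2.** *Consider a motion of (1) from rest at $0$, possibly with a side torque, up to the first time that $|q|=b$. Let $\hat e$ and $\hat\tau$ be the maxima of $e$ and $|\tau|$ on this interval. Then, on this interval and for every $r\in(0,b]$,*
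$$|w|\lesssim1+\frac{\hat e}{\sqrt m\,r^n}+\sqrt{\hat\tau r}. \tag{7}$$

**Proof.** Suppose $|w(t)|>1$, and let $t'$ be the last earlier time with $|w|=1$. Since $q$ is monotone on $[t',t]$, this interval splits into at most three pieces, on each of which either $|q|\ge r$ or $|q|\le r$.

On a piece with $|q|\ge r$, (A3) bounds both the maximum and the variation of $M^{-1/2}$ by $C/(\sqrt m\,r^n)$, and (6) applies. On a piece with $|q|\le r$, the identity $w\dot w=(\tau+f)\dot q$ shows that $w^2$ changes by $O((\hat\tau+1)r)$. Adding the changes in $|w|$ gives (7). ∎

**Proposition 1.** *Let a rest-to-rest maneuver of (1) from $0$ to $L$, possibly with a side torque, have duration $\hat T=\hat R\sqrt m$.*

1. *$\hat R\gtrsim m^{-1/4}+\min\{1,\nu^{-n/(3n+2)}\}$.*
2. *If $n\ge1$ and $\hat R$ is below a suitable constant, then $\max|\tau|\gtrsim\hat R^{-2-2/n}$.*
3. *Without side torque, $\hat R\gtrsim\nu^{-1/2}$.*

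**Proof.** Take all maxima over the interval of Lemma 2. Since $|s(\pm b)|\asymp\sqrt m$, we have $\max|w|\gtrsim1/\hat R$. Together with $|w|\le\hat e\lesssim\hat T$, this gives $\hat R\gtrsim m^{-1/4}$. Together with (7), it gives
$$1/\hat R\le C\big(1+\hat R\,r^{-n}+\sqrt{\hat\tau r}\big).$$

If $n=0$, let $r\to0$ to obtain $\hat R\gtrsim1$. If $n\ge1$ and $\hat R$ is small, choose $r^n=3C\hat R^2$. Then $r\le b$, and each of the first two terms on the right is at most $1/(3\hat R)$. So $\hat\tau r\gtrsim\hat R^{-2}$, which is item 2. Since $\hat\tau\le\sqrt k\,\hat e\lesssim\nu\hat R$, we get $\nu\gtrsim\hat R^{-3-2/n}$. This completes item 1.

For item 3, note that $|\theta|\le\hat T^2/2$, $|q|\le b$ and $\hat T\gtrsim1$, so $\hat\tau\lesssim k\hat T^2$. Integrating $w\dot w=\tau\dot q$ from the last zero of $w$ gives $w^2\le4b\hat\tau$. Hence $\hat R^{-2}\lesssim k\hat T^2=\nu^2\hat R^2$. ∎

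## 4 Candidate Controls

### 4.1 Launches

**Definition 1.** A *launch at speed $v>0$* is a motion of (1) from rest at $q=\theta=0$ to the state $q=L/2$, $w=v$, $z=\dot z=0$. A launch from $L$ is defined by reflection.

A launch from $0$, followed by the time reversal of a launch from $L$ at the same speed, is an exact rest-to-rest maneuver. It therefore suffices to construct launches at prescribed speeds. Low speeds need no vibration.

**Lemma 3.** *There is $c_1>0$ such that every speed $0<v\le c_1\min\{1,\nu^{1/2}\}$ has a launch of duration $O(\sqrt m/v)$.*

**Proof.** Put $t_s=s(b)/v\asymp\sqrt m/v$. For $\lambda\ge0$, drive the first equation of (1) by the torque $\tau=\lambda\sin^2(\pi t/t_s)$ on $[0,t_s]$, and by $\tau=0$ afterwards. Setting $\theta=q+\tau/k$ produces a solution of both equations that starts from rest, with
$$u=\ddot q+\tau+\ddot\tau/k.$$

The speed is nondecreasing in time. Its final value $w(t_s)$ is continuous in $\lambda$ and vanishes at $\lambda=0$. If $w(t_s)\le v$, then $q\le b$ on $[0,t_s]$, and (3) gives $w(t_s)\gtrsim\lambda t_s/\sqrt m\asymp\lambda/v$. Hence $w(t_s)=v$ for some $\lambda\lesssim v^2$. The mechanism then coasts to $L/2$ in time $O(\sqrt m/v)$.

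Along this motion $w^2\le2\lambda q$ and $q|M'|\lesssim M$. So $\ddot q=\big(\tau-M'w^2/(2M)\big)/M=O(\lambda)$. Therefore $|u|\lesssim v^2+v^4/\nu^2$, and $|u|\le1$ if $c_1$ is small. ∎

A fast launch has three phases. It *pumps* energy into the shaft at the dead center, *releases* the load, and *quenches* the remaining vibration.

### 4.2 Pumping at a Dead Center

The next lemma stores energy at the largest rate that (3) allows, up to a constant, while the mechanism stays near the dead center. The constant does not depend on how steeply $M$ grows. The feedback is a filtered form of energy-based swing-up [13], and the shooting step follows Ważewski's principle [14].

**Lemma 4.** *Let $M\in C^2(\mathbb R)$ satisfy $M\ge J$ and $qM'(q)>0$ for all $q\ne0$. There is a constant $C_0$, depending only on $J$, with the following property. For all $k>0$ and $4/\sqrt k\le a_1<a_2$, there is a continuous path of states along which $e$ runs from $a_1$ to $a_2$ within $[a_1,a_2]$. Each state on the path, with $e=a$ say,*

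1. *satisfies $X\ge a/\sqrt k+1/k$ and $\dot X\ge0$;*
2. *is reached from rest at $0$ in time at most $C_0a$, by a motion on which $|X|$ and $|\Gamma(q)|$ are at most $C_0a/\sqrt k$.*

**Proof.** Replacing $t,q,\theta$ by $\sqrt k\,t,\,kq,\,k\theta$ preserves the hypotheses and the input. It multiplies $e$ by $\sqrt k$, and $X$ and $\Gamma$ by $k$. So we may take $k=1$. Then $|z|\le e$, and $X>e$ implies $q>0$. In this proof all constants depend only on $J$.

*Step 1: a path of seeds.* Apply $u=\operatorname{sgn}(\lambda-t)$ on $[0,t_0]$, where $0\le\lambda\le t_0\le1$. From $e\le t$ and (3) we get in turn $z=O(t^2)$, $w=O(t^3)$ and $q=O(t^4)$. Hence
$$\dot\theta(t_0)=2\lambda-t_0+O(t_0^3),\qquad z(t_0)=\tfrac12t_0^2-(t_0-\lambda)^2+O(t_0^4).$$
Use the first formula if $\lambda\le2t_0/5$ and the second otherwise. For a small fixed $t_0$, they give $e(t_0)\ge e_0:=t_0^2/10$ for every $\lambda$.

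Next apply $u\equiv1$ from rest. Then $q>0$ for small $t>0$. While $q\ge0$, (4) gives $\dot X\ge t\ge\dot\theta$, so $\dot q\ge0$. Thus $q$ stays positive, $\dot X\ge t$ and $X\ge t^2/2$. Moreover $\ddot\theta+\theta=1+q\ge1$, so $e^2=2\theta\ge2(1-\cos t)$ for $t\le\pi$. In particular $e\ge e_0$ on $[t_0,3]$. The mirrored statements hold for $u\equiv-1$.

Now join the end states of three families of inputs:

- $u\equiv1$, with duration decreasing from $3$ to $t_0$;
- the switched inputs, with $\lambda$ decreasing from $t_0$ to $0$;
- $u\equiv-1$, with duration increasing from $t_0$ to $3$.

This gives a continuous path of *seeds* $\xi(\sigma)$, $\sigma\in[0,1]$, on which $e_0\le e\le3$.

*Step 2: feedback and escape.* Restart the clock at a seed and apply
$$u=\eta\,\dot\theta/e-g,\qquad\dot g=u,\qquad g(0)=0, \tag{8}$$
with the constants
$$K=7+38/e_0,\qquad \ell=8K,\qquad\eta=e_0/(4\ell).$$
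Then $|g|\le\eta$ and $|u|\le2\eta\le1$. By (3), $\eta\dot e=u(u+g)$, so
$$e(t)=e(0)+\frac1\eta\Big(\int_0^tu^2+\frac{g(t)^2}2\Big)\ge e_0. \tag{9}$$
The closed-loop solution therefore exists for all $t\ge0$ and depends continuously on $\sigma$.

Define the disjoint closed sets
$$\mathcal E_\pm=\{\pm X\ge e+1,\ \ \pm(\dot X-g)\ge3\eta\}.$$
By (4) and (8),
$$\frac d{dt}(\dot X-g)=\tfrac12M'(q)\dot q^2. \tag{10}$$
The velocity $\dot q$ cannot vanish on an interval, since this would force $z=\dot\theta=0$ and $e=0$. So $\dot X-g$ increases strictly while $X>e$. Also, $\dot X-g>3\eta$ implies $\dot X>\dot e$. A solution that meets $\mathcal E_+$ thus satisfies both defining inequalities strictly at all later times. The same holds for $\mathcal E_-$.

Let $t_+(\sigma)\in[0,\infty]$ be the first time at which the solution lies in $\mathcal E_+$. It is lower semicontinuous because $\mathcal E_+$ is closed, and upper semicontinuous by the strictness just shown. By Step 1, the solution from $\xi(0)$ starts in $\mathcal E_+$ and the one from $\xi(1)$ starts in $\mathcal E_-$. Hence $t_+$ is continuous, $t_+(0)=0$ and $t_+(1)=\infty$.

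*Step 3: confinement before escape.* Fix $\sigma$ with $0<t_+<\infty$. This solution never meets $\mathcal E_-$.

Suppose that $X\ge4$ and $\dot X\ge5$ at some instant while its seed is being produced. That phase lasts at most $3$ and has $e\le3$ and $\dot e\le1$. Also $\ddot X\ge-1$ while $X>e$. So $\dot X\ge2$ and $X\ge e+1$ would persist to the end of the phase, giving $t_+=0$. Hence $\dot X<5$ whenever $X\ge4$. Together with the mirrored argument, this gives $|X|\le19$ throughout the seed phase.

Now consider a maximal interval in $(0,t_+)$ on which $X>e+19$. At its left end $\dot X\ge\dot e\ge-2\eta$. By (10), $\dot X-g\ge-3\eta$ on the whole interval. Also $\dot X-g<3\eta$ there, because the solution has not escaped. With the mirrored argument, we conclude that
$$|\dot X|\le4\eta\quad\text{whenever }|X|>e+19\text{ and }t<t_+. \tag{11}$$

*Step 4: growth before escape.* Let $I\subset[0,t_+]$ be an interval of length $\ell$, and put $\bar e=\max_Ie$. By (11), the oscillation of $X$ on $I$ is at most $2(\bar e+19)+4\eta\ell\le(K-4)\bar e$. Since $\Gamma(q)=X-z$ and $\Gamma'\ge\max\{1,\sqrt M\}$, the oscillations of $s$ and of $\theta=q+z$ are at most $K\bar e$.

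For a $C^2$ function $y$ on $I$, the mean value theorem gives $|\dot y|\le\operatorname{osc}(y)/\ell+\ell\max|\ddot y|$. Apply this to $s$ and $\theta$, and use $e\le|w|+|\dot\theta|+|z|$:
$$\bar e\le\frac{2K\bar e}{\ell}+2\eta\ell+\big(1+\ell+\ell J^{-1/2}\big)\max_I|z|.$$
The first two terms total at most $3\bar e/4$, so $\max_I|z|\gtrsim\bar e$. Since $|\dot z|\lesssim\bar e$, there is a constant $\delta\in(0,1)$ such that $|z|\ge\delta e$ on some subinterval of $I$ of length $\delta$.

Differentiating (8) gives
$$\dot u=-\eta z/e-\beta u,\qquad\beta=1-\frac\eta e\Big(1-\frac{\dot\theta^2}{e^2}\Big)\in[0,1].$$
Integration over the subinterval yields $\eta\delta^2\le3\max_I|u|$. Since $|\dot u|\le3\eta$, it follows that $\int_Iu^2\gtrsim\eta^2$. Summing over disjoint intervals in (9) gives
$$e(t_+)\gtrsim1+t_+. \tag{12}$$

*Step 5: conclusion.* Let $\sigma_*$ be the first parameter with $t_+=\infty$. The state at time $t_+(\sigma)$ depends continuously on $\sigma\in[0,\sigma_*)$. Its value of $e$ is at most $3$ at $\sigma=0$, and tends to infinity as $\sigma\to\sigma_*$ by (12). Choose a subarc on which $e$ runs from $a_1$ to $a_2$ within $[a_1,a_2]$. On it $e\ge4$, so $t_+>0$.

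Membership in $\mathcal E_+$ gives item 1. The total duration is at most $3+t_+$. By Step 3, $|X|$ and $|\Gamma(q)|\le|X|+e$ are $O(1+t_+)$ along the whole motion. Item 2 now follows from (12). ∎

### 4.3 Release and Quenching

Assume for the rest of this section that $n\ge1$ and $\nu\ge1$. For an amplitude $a>0$, define a radius $r$ and a speed $V=V(a)$ by
$$mr^{2n+1}=\frac a{\sqrt k}+m^{-1/(2n)},\qquad V=\frac a{\sqrt m\,r^n}. \tag{13}$$
The function $V(a)$ is continuous and increases from $0$ to $\infty$. Dropping the term $m^{-1/(2n)}$ in (13) gives a radius $r_1\le r$ and a speed
$$V_1=\frac{a}{\sqrt m\,r_1^n}=(a\sqrt k)^{\frac{n+1}{2n+1}}\,\nu^{-\frac1{2n+1}}.$$
Since $\max\{r_1,m^{-1/(2n)}\}\le r\le2\max\{r_1,m^{-1/(2n)}\}$, we have
$$V\le\min\{a,V_1\}\lesssim V. \tag{14}$$

Call $a$ *admissible* if
$$V\ge1/\varepsilon\quad\text{and}\quad aV\le\varepsilon\sqrt m, \tag{15}$$
where $\varepsilon$ is a small constant. The constants in Lemmas 5 and 6 do not depend on $\varepsilon$, which is fixed after them. By (13) and (14), an admissible $a$ satisfies
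$$a\ge1/\varepsilon,\qquad a\sqrt k\ge1/\varepsilon,\qquad r^n\le\varepsilon,\qquad V^2\le\varepsilon\sqrt m. \tag{16}$$

To apply Lemma 4, modify $M$ outside $[-b,b]$ so that its hypotheses hold. For admissible $a$, the pumping motion has $|\Gamma(q)|\le C_0mr^{2n+1}$, whereas $|\Gamma(\pm b)|\asymp m$. By (16) it stays in $|q|<b$, so it is a motion of the original system. We call its end state a *pumped state*.

**Lemma 5.** *From a pumped state with admissible amplitude $a$, the input $u\equiv1$ brings the mechanism to $q=b$ in time $O(\sqrt m/V)$. On first arrival, $w\asymp V$ and $e\le2a$.*

**Proof.** Restart the clock and consider times up to the first arrival at $b$. While $q\ge0$ we have $\ddot X\ge1$, and therefore
$$X-e/\sqrt k\ge1/k+t^2/2-t/\sqrt k>0.$$
So $q$ stays positive and $\dot X$ increases. The quantity $e^2/2-\theta$ is conserved, and $|\theta|\le b+e/\sqrt k$. Hence $|e-a|\le4b/a+2/\sqrt k$, and (16) gives $a/2\le e\le2a$.

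*Step 1: the vibration shakes the load.* Put $p=M\dot q$. We claim that the mean of $p^2$ over any interval $I$ of length $3\pi/\sqrt k$ is $\gtrsim a^2$.

Rescale to $k=1$ as in Lemma 4, so that $e\ge2$ by (16), and let $\Pi=\int_I|p|$. Then $\int_I|\dot q|\lesssim\Pi$, and $|w(t_*)|\lesssim\Pi$ at some $t_*\in I$. The complex variable $\zeta=\dot\theta+\mathrm i(z-1)$ obeys $\dot\zeta=\mathrm i\zeta-\mathrm i\dot q$. Thus
$$\dot\theta=|\zeta(t_*)|\cos(t-t')+O(\Pi)\quad\text{on }I,$$
where $t'$ can be chosen with $[t',t'+\pi]\subset I$. Since $\dot X=p+\dot\theta$ increases,
$$0\ge\int_{t'}^{t'+\pi}\dot X\cos(t-t')\,dt=\frac\pi2|\zeta(t_*)|+O(\Pi).$$
So $e(t_*)\le|\zeta(t_*)|+1+|w(t_*)|\le1+O(\Pi)$, that is, $\Pi\gtrsim e(t_*)$. The Cauchy–Schwarz inequality proves the claim.

*Step 2: the momentum grows.* Return to the original units, and put $X_1=(C_0+3\pi)mr^{2n+1}$. By (13), $X_1\asymp r(a/V)^2\lesssim a^2$. Initially $0<X\le X_1$, and $\ddot X\ge1$, so $X$ reaches $X_1$ at a time $t_1\lesssim a$.

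For $X\ge X_1$ we have $|z|\le X/2$, so $X\asymp\Gamma(q)\asymp q(1+mq^{2n})$. As $X\ge m^{-1/(2n)}$, this forces $mq^{2n}\gtrsim1$. Hence $M'/M^2\asymp1/X$, and (4) gives
$$\ddot X\gtrsim p^2/X.$$

Define $t_{i+1}=t_i+X(t_i)/a$. Each step lasts at least $3\pi/\sqrt k$. If $\dot X\le6a$ up to $t_{i+1}$, then $X\le7X(t_i)$ during the step, and Step 1 gives
$$\dot X(t_{i+1})-\dot X(t_i)\gtrsim a.$$
So within a bounded number of steps there is a time $\bar t\lesssim a$ at which $\dot X\ge6a$ and $X\lesssim X_1$. Up to that time $mq^{2n+1}\lesssim X_1$, that is, $q\lesssim r$. By (16), all of this happens before $q$ reaches $b$. The value $\bar M=M(q(\bar t))$ satisfies $\bar M\lesssim mr^{2n}$.

*Step 3: the speed is retained.* After $\bar t$ we have $\dot X\ge6a$ and $|\dot\theta|\le2a$, so $p\ge\frac23\dot X>0$. Thus $q$ increases and $M^{-1/2}$ decreases. The bracket in (5) equals $\dot X/\sqrt M$, and integration gives
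$$\frac{\dot X}{\sqrt M}\ge\frac{6a}{\sqrt{\bar M}}-\frac{2a}{\sqrt{\bar M}}.$$
Hence $w=p/\sqrt M\gtrsim V$. The mechanism reaches $b$ in time $O(a+\sqrt m/V)$, which is $O(\sqrt m/V)$ by (15).

For the upper bound on $w$, apply Lemma 2 to the whole motion from rest, with radius $r_1$. Here $\hat e\lesssim a$ and $\hat\tau r_1\lesssim\sqrt k\,ar_1=V_1^2$, so $w\lesssim V_1$. Also $w\le2a$. By (14), $w\lesssim V$. ∎

**Lemma 6.** *The motion of Lemma 5 extends to a launch of total duration $O(\sqrt m/V)$. Its final speed depends continuously on the pumped state and lies in $[V/C_1,\,C_1V]$ for a constant $C_1>1$.*

**Proof.** Restart the clock at $q=b$, where the speed is $w_b\asymp V$. The deflection obeys
$$\ddot z+\Omega(q)^2z=u+\frac{M'}{2M}\dot q^2,\qquad\Omega^2=k\Big(1+\frac1M\Big).$$
Fix a smooth function $\chi_0$ that equals $1$ near $0$ and vanishes on $[1,\infty)$. Put $\chi(t)=\chi_0(t/(\Lambda a))$, with a constant $\Lambda\ge1$ to be chosen.

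Solve the first equation of (1), with $z=\chi y$, together with
$$\ddot y+\Omega(q)^2y=0,\qquad(y,\dot y)(0)=(z,\dot z)(0).$$
Then $\theta=q+z$ solves the second equation of (1), with
$$u=2\dot\chi\dot y+\ddot\chi y-\frac{M'}{2M}\dot q^2.$$

Consider the maximal time interval on which $q\le L/2$ and $w_b/2\le w\le2w_b$. The quantity $H=\dot y^2+\Omega^2y^2$ satisfies $|\dot H|\le H\,|\frac d{dt}\log\Omega^2|$. Since $q$ is monotone, (A2) gives $H\lesssim H(0)\lesssim a^2$. With (16), it follows that
$$|u|\lesssim1/\Lambda+V^2/m,\qquad|\dot\theta|\lesssim a.$$
So $|u|\le1$ for a large constant $\Lambda$ and small $\varepsilon$. Now (6) gives $|w-w_b|\lesssim1+a/\sqrt m\lesssim1$, while $w_b\gtrsim1/\varepsilon$. The bounds on $w$ are therefore never attained, and the interval ends at $q=L/2$.

By time $\Lambda a$, the angle has advanced by only $O(\Lambda aV/\sqrt m)=O(\varepsilon)$. Thus $z$ vanishes identically from some time before $q=L/2$, and the motion is a launch. Its duration, including pumping, is $O(a+\sqrt m/V)=O(\sqrt m/V)$.

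The first crossings of $q=b$ and $q=L/2$ are transversal, and $a$ is a continuous function of the pumped state. This gives the continuity. ∎

**Proposition 2.** *Let $n\ge1$ and $\nu\ge1$, and put $\Phi_n=\nu^{-n/(3n+2)}+m^{-1/4}$. There are constants $v_0,c_2>0$ such that every speed $v$ with $v_0\le v\le c_2/\Phi_n$ has a launch of duration $O(\sqrt m/v)$.*

**Proof.** Choose $a_1<a_2$ with $V(a_1)=v/C_1$ and $V(a_2)=C_1v$. Solving (14) for $a$ gives
$$\frac{aV}{\sqrt m}\asymp\big(Vm^{-1/4}\big)^2+\big(V\nu^{-n/(3n+2)}\big)^{\frac{3n+2}{n+1}}.$$
Every $a\in[a_1,a_2]$ is therefore admissible if $v_0=C_1/\varepsilon$ and $c_2$ is small. In particular $a_1\sqrt k\ge4$.

Apply Lemmas 5 and 6 along the path of Lemma 4. The final speed varies continuously. It is at most $v$ at the start of the path and at least $v$ at its end, so it equals $v$ somewhere. Since $V\asymp v$ along the path, the duration is $O(\sqrt m/v)$. ∎

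## 5 The Scaling Law

The bounds of Sections 3 and 4 match in every regime.

**Theorem 1.** *Assume (A1)–(A3), and let $j$ be the smaller of the two orders. For all $m\ge1$ and $k>0$, we have $T_r\asymp\sqrt m$ and*
$$R\asymp\nu^{-1/2}+\nu^{-j/(3j+2)}+m^{-1/4},\qquad\nu=\sqrt{km}, \tag{17}$$
*with constants independent of $m$ and $k$. In particular, for $j=1$,*
$$T\asymp(m/k)^{1/4}+m^{2/5}k^{-1/10}+m^{1/4}. \tag{18}$$

**Proof.** By Lemma 1, $R\asymp T/\sqrt m$. Write $\Phi_j$ for the sum of the last two terms in (17).

*Lower bound.* After reflection and time reversal, we may assume that the end $q=0$ has order $j$. Items 1 and 3 of Proposition 1 then give the lower bound, because $\nu^{-1/2}\ge\nu^{-j/(3j+2)}$ when $\nu\le1$.

*Upper bound.* Take the constants $c_1,c_2,v_0$ common to both ends. Joining two launches from Lemma 3 gives $R\lesssim1+\nu^{-1/2}$. This is enough whenever $\Phi_j\gtrsim1$, and thus if $j=0$, if $\nu<1$, or if $c_2/\Phi_j<v_0$.

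In the remaining case put $v=c_2/\Phi_j$. Since $\Phi_n\le\Phi_j$ for $n\ge j$ and $\nu\ge1$, Proposition 2 provides launches at speed $v$ from both ends. Joining them gives $R\lesssim\Phi_j$. ∎

## 6 The Flexibility Gain

**Corollary 1.** *Assume (A1)–(A3).*

1. *If an end is not a dead center, then $R\gtrsim1$ for all $m$ and $k$.*
2. *If $j\ge1$ and $k$ is fixed, then $T\asymp m^{(j+1)/(3j+2)}$, with constants depending on $k$. Hence $R\to0$ as $m\to\infty$.*
3. *If $j\ge1$ and $k\ge m^{(j+2)/(2j)}$, then $T\asymp m^{1/4}$. Hence, for $j\ge1$ and every sufficiently large $m$,*
$$\limsup_{k\to\infty}T<T_r.$$

**Proof.** For $j=0$ the second term of (17) equals $1$. For $j\ge1$ and fixed $k$ that term dominates as $m\to\infty$, since $j/(3j+2)<1/2$. The third term dominates once $\nu\ge m^{(3j+2)/(4j)}$, which is the stated condition on $k$. ∎

Item 3 shows that the rigid model need not predict the minimum time of a very stiff drive. The reason is visible in (3). For a fixed load, the deflection $|z|\le t/\sqrt k$ tends to zero as $k\to\infty$, but the energy that Lemma 4 stores does not.

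The time saved is paid for in shaft torque.

**Corollary 2.** *Assume (A1)–(A3) and $j\ge1$. If $S$ exceeds a suitable constant, every maneuver of duration $T_r/S$ has*
$$\max|\tau|\gtrsim S^{2+2/j}.$$
*The exponent is sharp: for $1\le\nu\le m^{(3j+2)/(4j)}$, every maneuver of duration $T_r/S\le2T$ has $\max|\tau|\lesssim S^{2+2/j}$.*

**Proof.** The first claim is item 2 of Proposition 1, applied at the end of order $j$. In the stated range, (17) gives $S\asymp\nu^{j/(3j+2)}$. Hence $|\tau|\le\sqrt k\,T_r/S\asymp\nu/S\asymp S^{2+2/j}$. ∎

## 7 Design Guidelines

### 7.1 Performance Landscape

For a motor with inertia $B$ and torque bound $u_{\max}$, the time unit is $\sqrt{B/u_{\max}}$. Inertia is measured in units of $B$, and stiffness in units of $u_{\max}$ per radian. For the full stroke of a crank, Theorem 1 gives three regimes.

| Stiffness | Order of $T$ | Order of $R$ | Limiting factor |
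|---|---|---|---|
| $k\le1/m$ | $(m/k)^{1/4}$ | $\nu^{-1/2}$ | winding up the shaft |
| $1/m\le k\le m^{3/2}$ | $m^{2/5}k^{-1/10}$ | $\nu^{-1/5}$ | energy transfer at the dead center |
| $k\ge m^{3/2}$ | $m^{1/4}$ | $m^{-1/4}$ | energy supplied by the motor |

The first row is the soft regime of [5]. In the second row the linear model levels off at $R=1$, whereas the crank keeps gaining.

For any $j\ge1$, a large speed-up $S$ requires $m\gtrsim S^4$ and $\nu\gtrsim S^{3+2/j}$. With larger constants, these two conditions also suffice. We have not optimized the constants, and the proofs do not locate the smallest load at which a given machine gains.

### 7.2 Worked Example: A Two-Link Arm

Consider a horizontal arm with link lengths $l_1>l_2>0$, link mass centers on the link axes, and a point payload $m$ at the tip. The shoulder, with angle $\varphi$, is rigid, and its torque $u_1$ has a fixed symmetric bound. The elbow, with angle $q$, is driven through a spring by the motor of (1), in the standard model of [6].

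The task is the radial stroke from rest at full extension, $(\varphi,q)=(0,0)$, to rest in the folded position $(0,\pi)$. The spring is relaxed at both ends, and the path is free. Let $T$ and $T_r$ be the minimum times with an elastic and a rigid elbow.

**Theorem 2.** *For all sufficiently large $m$ and all $k\ge1/m$,*
$$T_r\asymp m^{1/2},\qquad T\asymp m^{2/5}k^{-1/10}+m^{1/4},$$
*with constants that depend only on the unloaded arm and the torque bounds.*

**Proof.** Let $D(q)$ be the inertia matrix in the coordinates $(\varphi,q)$, without the elbow motor. Put
$$M=\frac{\det D}{D_{11}},\qquad\kappa=\frac{D_{12}}{D_{11}},\qquad\mu=D_{11}(\dot\varphi+\kappa\dot q).$$
By Appendix A, $M$ satisfies (A1)–(A3) for large $m$, with $L=\pi$ and both orders equal to $1$. Moreover $\dot\mu=u_1$, and the elbow obeys (1), or (2) in the rigid case, with the side torque
$$f=-\kappa u_1+\frac{D_{11}'\,\mu^2}{2D_{11}^2}. \tag{19}$$

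*Lower bounds.* Since $\nu\ge1$, only maneuvers shorter than $\sqrt m$ need to be considered. For these $|\mu|\lesssim\sqrt m$, so $|f|\lesssim1$. Lemma 1 and item 1 of Proposition 1 then apply.

*Upper bounds.* Take $u_1=0$, so that $\mu=f=0$, and move the elbow as in Theorem 1 or Lemma 1. The arm comes to rest at $q=\pi$ with $\varphi=-\int_0^\pi\kappa\,dq$, which is $O(1/m)$ by Appendix A.

Remove this angle by a fixed smooth step profile of duration $t_c$, flat at both ends, while keeping $q\equiv\pi$. Since $D_{11}'(\pi)=0$, the torques needed are
$$u_1=D_{11}\ddot\varphi,\qquad\tau=D_{12}\ddot\varphi,\qquad u=\tau+\ddot\tau/k,$$
with $u=\tau$ in the rigid case. They are $O(t_c^{-2}+k^{-1}t_c^{-4})$. As $k\ge1/m$, they respect the bounds when $t_c$ is a large constant times $m^{1/4}$. ∎

## 8 Conclusions

For an undamped elastic drive satisfying (A1)–(A3), the order of the time ratio is set by the load, the cycle count, and the order to which the transmission ratio vanishes at the ends (Theorem 1). If one end is regular, flexibility saves at most a constant factor. Between dead centers, the saving grows without bound with the load, and for heavy loads it survives the stiff limit (Corollary 1). The same law holds for the radial stroke of a heavily loaded arm with an elastic elbow when $\nu\ge1$ (Theorem 2).

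The principle that flexibility cannot shorten a maneuver thus rests on constant inertia, which removes the last term in (4). The sharp constants in (17), the form of the law with damping, and arms with several elastic joints remain open.

## Appendix A System Dynamics and Transformations

*Cranks and cams.* Let $M=J+m\rho^2$, where $\rho$ is smooth, nonzero on $(0,L)$, and vanishes to finite order, possibly zero, at each end. At a zero of order $n\ge1$ at the origin, $qM'=2mq\rho\rho'\asymp mq^{2n}$. So (A1)–(A3) hold for small $b$.

An in-line slider-crank with unit crank and a massless rod of length $l>1$ has $L=\pi$ and
$$\rho=\sin q\,\Big(1+\frac{\cos q}{\sqrt{l^2-\sin^2q}}\Big),$$
so $j=1$. A cycloidal cam without dwell has $\rho=1-\cos q$ and $L=2\pi$, so $j=2$.

*Two-link arm.* With $d^2=l_1^2+l_2^2+2l_1l_2\cos q\ge(l_1-l_2)^2$, the inertia matrix is
$$D=D^0(q)+m\begin{pmatrix}d^2&l_2^2+l_1l_2\cos q\\ l_2^2+l_1l_2\cos q&l_2^2\end{pmatrix}.$$
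The unloaded part $D^0$ is positive definite and affine in $\cos q$. Thus $D_{11}\asymp m$, $|D_{11}'|\lesssim m$ and $|\kappa|\lesssim1$. The kinetic energy is
$$\tfrac12D_{11}(\dot\varphi+\kappa\dot q)^2+\tfrac12M\dot q^2+\tfrac12\dot\theta^2,$$
and Lagrange's equations give $\dot\mu=u_1$ and (19).

The function $M$ is at least the smallest eigenvalue of $D^0$, which gives (A1). The matrix multiplying $m$ has determinant $l_1^2l_2^2\sin^2q$, so
$$M=m\,(l_1l_2\sin q/d)^2+J_m(q).$$
Here $J_m$ is even, $2\pi$-periodic, and bounded in $C^2$ uniformly in $m$. Hence $J_m'$ vanishes at $0$ and $\pi$, and (A2)–(A3) hold for large $m$ with both orders equal to $1$.

Finally,
$$\kappa=\frac{l_2^2+l_1l_2\cos q}{d^2}+O(1/m).$$
The leading term is the $q$-derivative of $\arg\big(l_1+l_2\exp(\mathrm iq)\big)$. Its integral over $[0,\pi]$ is zero because $l_1>l_2$.
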